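# The 2-ray algorithm and the cost of equilibrium in Lipschitz economies with few consumers

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the work needed to find prices at which an excess demand function on the unit simplex $S^n$ has norm at most $\varepsilon$, when only aggregate excess demand can be evaluated. The economy has $m$ consumers, whose excess demands and logarithmic marginal utilities of income are Lipschitz. We assume some strict substitution and a boundary condition, and $\Lambda\ge n$ bounds the constants involved. Income effects may have any sign.

On a randomly shifted grid, the 2-ray algorithm with averaged labels makes an expected number of at most $\Lambda^{O(m)}\varepsilon^{-m}$ pivots. If excess demand has a Lipschitz derivative, ordinary labels give $\Lambda^{O(m)}\varepsilon^{-m/2}$ pivots. For $3\le m\le n+1$, excess demand with $r-1$ Lipschitz derivatives, and fixed sufficiently large $\Lambda$, the least possible expected number of evaluations is of exact order $\varepsilon^{-(m-2)/r}$. For $r\ge2$ this order is attained with a factor $\Lambda^{O(m)}$.

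## 1. Introduction

This paper concerns the cost of solving the equilibrium problem

$$z(x)=0,\qquad x\in S^n=\{x\in\mathbb R^{n+1}_+ : \textstyle\sum_jx_j=1\},\tag{1.1}$$

where the excess demand function $z$ satisfies Walras' law $x^Tz(x)=0$ and is available only through its values. For $0<\varepsilon\le1$, we call $x$ an *$\varepsilon$-equilibrium* if $|z(x)|\le\varepsilon$.

The 2-ray algorithm of Doup and Talman (9) clears the markets one after another, going back when necessary. Its predecessors on $\mathbb R^n$ are due to Saigal (17) and Yamamoto (19). The main result of (9) is that, under a nondegeneracy assumption, the algorithm reaches an approximate solution from any interior starting point. That argument bounds the number of pivots only by the number of simplices, which is exponential in $n$. Saigal (18) obtained a bound polynomial in the dimension and the condition number for symmetric positive definite linear systems. Renegar (16) bounded the expected number of pivots of piecewise linear methods per unit length of the path.

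For general Lipschitz functions, the number of evaluations needed for the Brouwer problem in fixed dimension $n\ge2$ is of order $\varepsilon^{-(n-1)}$; see Hirsch, Papadimitriou and Vavasis (12), Chen and Deng (4), and Chen and Teng (5). Papadimitriou and Yannakakis (15) proved an exponential lower bound for price adjustment. For randomly perturbed functions, Attias et al. (2) obtain $2^{O(n)}\log(1/\varepsilon)$, which is still exponential in $n$.

When the number of consumers is fixed, one can search among the welfare weights of Negishi (13). Echenique and Wierman (10) give an algorithm for this case that is polynomial in the number of goods; see also Devanur and Kannan (8). These algorithms use the individual utility functions. Aggregate demand is known to suffice in special cases, such as weak gross substitutes (3) and quasi-linear utility (14).

We show that the 2-ray algorithm profits from a small number $m$ of consumers, although it never observes them. For the class of economies in Definition 2.1, with smoothness order $r$ and constants bounded by $\Lambda$, we prove the following.

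- The expected number of pivots is at most $\Lambda^{O(m)}\varepsilon^{-m}$ with averaged labels, and at most $\Lambda^{O(m)}\varepsilon^{-m/2}$ with ordinary labels if $r\ge2$ (Theorem 3.3). No nondegeneracy assumption is needed.
- For $m\ge3$, a coarse run of the algorithm followed by random cuts needs $O(\varepsilon^{-(m-2)/r})$ evaluations in expectation. The constant is $\Lambda^{O(m)}$ if $r\ge2$ and $\Lambda^{O(m+n)}$ if $r=1$ (Theorem 4.1). This bound counts evaluations only.
- The exponent $(m-2)/r$ cannot be lowered when $3\le m\le n+1$ (Theorem 4.2).

The expectations are over the algorithm's own choices, and the economy is not perturbed. Every Lipschitz excess demand function has a representation with $m=n+1$. Hence the exponent $n-1$ of (4) and (5) is the case $m=n+1$, $r=1$. The regions and the equations are those of (9), but we use another triangulation and move the starting point at random by at most one grid step in each coordinate.

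Section 2 shows that the 2-ray process stays in a set whose covering numbers are those of an $m$-dimensional body. Section 3 turns this into a bound on pivots. Section 4 determines the number of evaluations, and Section 5 contains some remarks.

## 2. The 2-ray process with $m$ consumers

Norms are Euclidean unless indicated, and $e$ is the vector of ones. Arithmetic and evaluations are exact. Constants hidden in exponents depend only on the integer $r\ge1$.

Let $v$ be an interior starting point, let $0<\tau\le\frac12\min_jv_j$, and let $m\ge2$ and $\Lambda\ge\max\{m,1/\tau\}$. In particular $\Lambda\ge2(n+1)$. We use $z$ only on

$$D=\{x\in S^n:\min_jx_j\ge\tau^6\},$$

so it may be unbounded near the boundary of $S^n$.

**Definition 2.1.** The function $z$ *has $m$ consumers*, with constant $\Lambda$, if $z=z^1+\dots+z^m$ on $D$ and there are positive functions $\lambda_i$ and numbers $\alpha_i\ge0$ with $\sum_i\alpha_i\ge1/\Lambda$ such that:

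1) $x^Tz^i(x)=0$ and $|z^i(x)|\le\Lambda$ on $D$, and $z^i$ and $\log\lambda_i$ are $\Lambda$-Lipschitz;

2) for all $x,y\in D$,
$$\lambda_i(x)\,x^Tz^i(y)+\lambda_i(y)\,y^Tz^i(x)\ \ge\ \alpha_i\big(\lambda_i(x)+\lambda_i(y)\big)|x-y|^2.\tag{2.1}$$

It belongs to $\mathcal E(m,r,\Lambda)$ if, in addition, its derivatives of orders $1,\dots,r-1$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $D$, and one of the following conditions holds on $D$:

(B1) $z_j(x)\ge1/\Lambda$ whenever $x_j\le\tau$;

(B2) $v^Tz(x)\ge1/\Lambda$ whenever $\min_jx_j\le\tau$.

By compactness, the boundary condition of (9) implies (B1) for suitable $\tau$ and $\Lambda$. Condition (B2) covers excess demand that is bounded below and whose norm tends to infinity at the boundary.

Inequality (2.1) expresses utility maximization. Let a consumer with concave utility $u$ spend all income on a bundle $\xi(x)$, and let $\lambda(x)$ be the Lagrange multiplier, that is, the marginal utility of income. Then $\xi(x)$ maximizes $u(\xi)-\lambda(x)x^T\xi$. Adding the resulting inequalities at $x$ and at $y$ gives (2.1) with $\alpha_i=0$.

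Suppose also that the bundles are interior, and that $u$ is $\gamma$-strongly concave with a $\beta$-Lipschitz gradient on a convex set containing them. Then $\nabla u(\xi(x))=\lambda(x)x$, so the left side of (2.1) is at least

$$\gamma|\xi(x)-\xi(y)|^2\ge\frac{\gamma}{\beta^2}|\lambda(x)x-\lambda(y)y|^2\ge\frac{\gamma\lambda(x)^2}{4(n+1)\beta^2}|x-y|^2 .$$

The last step uses $x-y=d-(e^Td)y$ for $d=x-\lambda(y)y/\lambda(x)$. One such consumer suffices to make $\sum_i\alpha_i$ positive. For example, take Cobb–Douglas or CES consumers with fixed elasticities, and with weights and endowments between $n^{-O(1)}$ and $n^{O(1)}$. With $v$ the barycentre and $m,r$ fixed, we can take $\Lambda=n^{O(1)}$.

The next lemma is a version of Debreu's decomposition (7) with control of the constants. The utility function in its proof follows Afriat (1) and Chiappori and Rochet (6).

**Lemma 2.2.** Let $z$ satisfy Walras' law and be $L$-Lipschitz and bounded by $L\ge2$, on $D$ or on $S^n$. Let $F(x)$ be the orthogonal projection of $z(x)$ onto $e^\perp$. Suppose all points $x+F(x)$ lie in an $(m-1)$-dimensional affine subspace $H$ of $\{y:e^Ty=1\}$; this always holds for $m=n+1$. Then $z$ has $m$ consumers with constant $(nL)^{O(1)}$, and each of them maximizes a strongly concave utility function.

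*Proof.* Take a regular simplex in $H$ with vertices $c_1,\dots,c_m$, centred at one of the points $x+F(x)$. Let $\beta_i(x)$ be the barycentric coordinates of $x+F(x)$. A simplex of size $(mL)^{O(1)}$ makes every $\beta_i$ a $\frac1{2m}$-Lipschitz function with values in $[\frac1{2m},\frac3{2m}]$. Put

$$z^i(x)=\beta_i(x)\big[c_i-x-\big(x^T(c_i-x)\big)e\big].$$

Each $z^i$ satisfies Walras' law, and $\sum_iz^i=F-(x^TF)e=z$.

Fix $i$, and put $V(x)=\frac12|x-c_i|^2$, $U=-\frac1{12}\exp(-12V)$ and $\lambda_i=\exp(-12V)/\beta_i$. Then 1) holds with a constant $(nL)^{O(1)}$. With $\Delta=V(x)-V(y)$ and $\kappa=\beta_i(y)/\beta_i(x)$ we have

$$U(x)-U(y)+\lambda_i(x)x^Tz^i(y)=\exp(-12V(x))\Big[\frac{\exp(12\Delta)-1}{12}-\kappa\Delta+\frac\kappa2|x-y|^2\Big].$$

The minimum over $\Delta$ of the first two terms in brackets is $(\kappa-1-\kappa\log\kappa)/12\ge-(\kappa-1)^2/12$. Since $\kappa\ge\frac13$ and $|\kappa-1|\le|x-y|$, it follows that

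$$U(x)-U(y)+\lambda_i(x)x^Tz^i(y)\ge\frac{\lambda_i(x)}{24m}|x-y|^2.\tag{2.2}$$

Adding (2.2) to the same inequality with $x$ and $y$ interchanged gives (2.1) with $\alpha_i=1/(24m)$.

Finally, define the utility of a net trade $\zeta$ by

$$u(\zeta)=\min_x\{U(x)+\lambda_i(x)x^T\zeta-\gamma|\zeta-z^i(x)|^2\}.$$

This function is strongly concave. For small $\gamma>0$, (2.2) gives $u(z^i(y))=U(y)$. If $y^T\zeta\le0$, then $u(\zeta)\le U(y)-\gamma|\zeta-z^i(y)|^2$. So $z^i(y)$ is the unique best affordable trade at prices $y$. ∎

We now take good $n+1$ as numéraire. For positive $p\in\mathbb R^n$ let $x(p)=(p,1)/(1+\sum_jp_j)$, and put

$$P=\{p:\min_jx_j(p)\ge\tau^2\},\qquad Q=[\tau^2/2,\,2\tau^{-2}]^n.$$

Then $P$ is a polytope in $[\tau^2,\tau^{-2}]^n$, and $x(Q)\subset D$. Let $f(p)$ and $f^i(p)$ consist of the first $n$ components of $z(x(p))$ and $z^i(x(p))$. Let $\mu_i(p)=\lambda_i(x(p))/(1+\sum_jp_j)$.

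This change of variables costs only powers of $\Lambda$. So there is an integer $K=\Lambda^{O(1)}$ with $K\ge100\Lambda^3$ such that, for every $z\in\mathcal E(m,r,\Lambda)$, the following hold on $Q$.

- The quantities $|p|$, $\operatorname{diam}Q$, $|f|$ and $|f^i|$ are at most $K$.
- The functions $f$, $f^i$, $\log\mu_i$, and the derivatives of $f$ of order less than $r$, are $K$-Lipschitz.
- There are $\alpha_i'\ge0$ with $\sum_i\alpha'_i\ge1/K$ such that, for $d=p-q$ and $\theta_i=\mu_i(p)/(\mu_i(p)+\mu_i(q))$,
$$\theta_i\,d^Tf^i(q)-(1-\theta_i)\,d^Tf^i(p)\ge\alpha_i'|d|^2.\tag{2.3}$$

Inequality (2.3) follows from (2.1), because $(p,1)^Tz^i(x(q))=d^Tf^i(q)$ by Walras' law. The same law gives

$$|z(x(p))|\le(1+|p|)\,|f(p)|\le K^2|f(p)|_\infty.\tag{2.4}$$

Let $x(p^0)=v$, and let $a$ be a point with $|a-p^0|_\infty\le K^{-7}$. For $0\le t\le n$ put $V_t=\{p:p_j=a_j\text{ for }j>t\}$. For $1\le t\le n$ and $\eta\ge0$ put

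$$\begin{aligned}
A(\pm t)&=\{p\in V_t:\pm(p_t-a_t)\ge0\},\\
Y_t(\eta)&=\{p\in V_t\cap P:|f_j(p)|\le\eta\text{ for }j<t\},\\
B_\eta(\pm t)&=\{p\in A(\pm t)\cap Y_t(\eta):\pm f_t(p)\ge-\eta\},\\
Z(\eta)&=\{p\in P:|f(p)|_\infty\le\eta\}.
\end{aligned}$$

In the variable $x$, the sets $A(\pm t)$ are the regions of (9) for the starting point $x(a)$. The 2-ray process moves in the sets $B_0(\pm t)$.

**Lemma 2.3.** If $\eta\le1/K$, then neither $B_\eta(\pm t)$ nor $Z(\eta)$ meets the boundary of $P$.

*Proof.* Since $Z(\eta)\subset B_\eta(n)\cup B_\eta(-n)$, it suffices to treat $p\in B_\eta(\pm t)$. Write $x=x(p)$ and $v'=x(a)$. Then $|v'-v|\le K^{-6}$, so $v'_j\ge\tau$ for all $j$. For some $b>0$ we have $x_j=bv'_j$ for $j>t$, and $\pm(x_t-bv'_t)\ge0$. Suppose that $\min_jx_j=\tau^2$.

Assume (B1). Then $x_j>\tau$ for $j<t$. In $B_\eta(-t)$ we also have $x_t>\tau$. Hence $b>\tau$ and every $x_j$ exceeds $\tau^2$, a contradiction. In $B_\eta(t)$ the minimum is attained at some $j\ge t$, which forces $b\le\tau$. Then $z_j(x)\ge1/\Lambda$ for all $j>t$, and $0=x^Tz(x)\ge-\eta+\tau^2/\Lambda>0$, again a contradiction.

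Assume (B2). Then $v'^Tz(x)\ge1/(2\Lambda)$. However, $b\ge\tau^2$, and so

$$v'^Tz(x)=\sum_{j\le t}(v_j'-x_j/b)z_j(x)\le\eta(1+1/b)<1/(2\Lambda).\qquad∎$$

The next lemma uses Negishi's weights $1/\mu_i$ as coordinates on the approximate solutions of each subproblem. The weights occur only in the analysis.

**Lemma 2.4.** Let $s>0$ and $s\ge2K^3\eta$. A subset of $Y_t(\eta)$ of diameter at most $\ell$ can be split into at most $(1+K^5\ell/s)^m$ sets of diameter at most $s$. For a subset of $Z(\eta)$, the exponent $m$ can be replaced by $m-1$.

*Proof.* Put $w_i=\log(\mu_i/\mu_m)$ for $i<m$. The number $\theta_i$ is the logistic function of $\log\mu_i(p)-\log\mu_i(q)$, and the logistic function is $\frac14$-Lipschitz. Therefore

$$|\theta_i-\theta_m|\le\tfrac14|w_i(p)-w_i(q)|,\qquad|\theta_i-\tfrac12|\le\tfrac14K|d|.\tag{2.5}$$

Replace $\theta_i$ by $\theta_m$ in (2.3) and sum over $i$. This gives

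$$K^{-1}|d|^2\le d^T\big[\theta_mf(q)-(1-\theta_m)f(p)\big]+\tfrac12K|d|\,|w(p)-w(q)|_1.$$

Let $p,q\in Y_t(\eta)$, so that $d_j=0$ for $j>t$. The components $j<t$ of the bracket are at most $\eta$ in absolute value. Component $t$ equals

$$(2\theta_m-1)f_t(q)+(1-\theta_m)\big(f_t(q)-f_t(p)\big),$$

which is at most $K^2|d|$ in absolute value. Hence

$$|d|\le K^3\big(\eta+|d_t|+|w(p)-w(q)|_1\big).\tag{2.6}$$

On the given set, each of the $m$ functions $p_t,w_1,\dots,w_{m-1}$ varies by at most $2K\ell$. Cut each range into intervals of length $s/(2mK^3)$. By (2.6), points that lie in the same intervals are at distance at most $s$.

For $p,q\in Z(\eta)$, every component of the bracket is at most $\eta$ in absolute value. So (2.6) holds without $|d_t|$, and the function $p_t$ is not needed. ∎

We also need a local inequality that is linear in $f$ and therefore survives averaging. It is a finite form of the classical restriction on the Jacobian in directions orthogonal to all individual trades; see Geanakoplos and Polemarchakis (11).

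**Lemma 2.5.** If $p,q,c\in Q$ and $|p-c|,|q-c|\le K^{-4}$, then, with $d=p-q$,

$$d^T\big(f(q)-f(p)\big)\ge K^{-1}|d|^2-K|d|\sum_i|d^Tf^i(c)|.$$

*Proof.* Twice the left side of (2.3) is

$$d^T(f^i(q)-f^i(p))+(2\theta_i-1)\,d^T(f^i(p)+f^i(q)).$$

By (2.5), the second term is at most $K|d|\,|d^Tf^i(c)|+K^{-2}|d|^2$. Sum over $i$ and use $m\le K$. ∎

## 3. The 2-ray algorithm on $S^n$

Given a grid size $h\le K^{-7}$, draw $a$ uniformly from $p^0+[0,h]^n$. We use the Freudenthal triangulation with vertex set $a+h\mathbb Z^n$. The vertices of one of its $n$-simplices are obtained from a grid point by increasing the coordinates by $h$, one at a time, in some order. It triangulates every $V_t$ and every $A(\pm t)$.

Each vertex $y$ receives a label $l(y)\in\mathbb R^n$ when it is first needed. We consider two rules.

- *Ordinary labels*, for $r\ge2$. Take $h=K^{-7}\sqrt\varepsilon$, $\eta=K^2h^2$ and $l(y)=f(y)$.
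- *Averaged labels*, for $r\ge1$. Take $\sigma=K^{-10}\varepsilon$, $h=K^{-7}\sigma$, $\eta=K^2\sigma$ and $J=K^{27}$. Draw $u^1,\dots,u^J$ uniformly from $[-\sigma,\sigma]^n$, independently of each other and of $a$. Put $l(y)=J^{-1}\sum_kf(y+u^k)$.

Let $\bar f$ be the piecewise linear interpolant of the labels minus $(\gamma,\gamma^2,\dots,\gamma^n)$, where $\gamma>0$ is sufficiently small. The usual lexicographic pivot rule implements this subtraction. The interpolant differs from $f$ by at most $Knh^2/2$ for ordinary labels, and by at most $K\sqrt n(\sigma+h)$ for averaged labels. So in both cases

$$|\bar f-f|_\infty\le\eta\le1/K\quad\text{on }P.\tag{3.1}$$

The curve $(\gamma,\dots,\gamma^t)$ meets a proper affine subspace of $\mathbb R^t$ only finitely often. Hence, for small $\gamma$, every simplex of any dimension that meets $P$ has the following property.

(N) If $(\bar f_1,\dots,\bar f_t)$ has a zero on the simplex, then it has rank $t$ on the simplex.

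Put

$$\bar B(\pm t)=\{p\in A(\pm t)\cap P:\bar f_j(p)=0\text{ for }j<t,\ \pm\bar f_t(p)\ge0\},$$

and let $\bar B$ be the union of these sets. The following lemma is the linking argument of (9), applied to our triangulation.

**Lemma 3.1.** Under (3.1) and (N), the set $\bar B$ is a disjoint union of polygonal paths and loops. The end points of the paths are $a$ and the zeros of $\bar f$ in $P$. Each $t$-simplex of $V_t$ contains at most one segment of $\bar B(t)\cup\bar B(-t)$.

*Proof.* We have $\bar B(\pm t)\subset B_\eta(\pm t)$, so $\bar B$ avoids the boundary of $P$ by Lemma 2.3. By (N), the solutions of the first $t-1$ equations in $V_t$ form polygonal curves. These curves have at most one segment in each $t$-simplex, and they cross facets transversally in their relative interiors.

Let $E_t$ be the set of solutions of the first $t$ equations in $V_t\cap P$, so that $E_0=\{a\}$. The arcs of $\bar B(\pm t)$ can end only in $E_{t-1}$ or in $E_t$.

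Let $p\in E_t$. If $t\ge1$, then (N) shows that $p$ is interior to a $t$-simplex and that $\bar f_t$ changes sign along the curve at $p$. So $p$ ends exactly one arc of $\bar B(t)\cup\bar B(-t)$. If $t<n$, then $\bar f_{t+1}(p)\ne0$ by (N). So $p$ ends exactly one arc of $\bar B(t+1)\cup\bar B(-(t+1))$, namely the one selected by the sign of $\bar f_{t+1}(p)$. By (N), the sets $\bar B(\pm t)$ have no other common points. ∎

The algorithm follows the path that leaves $a$ along $A(1)$ or $A(-1)$. Each segment costs one pivot, at most one new label, and a number of further operations polynomial in $n$. The path ends at a zero $p$ of $\bar f$. Since $\eta\le\varepsilon/K^2$, (2.4) shows that $x(p)$ is an $\varepsilon$-equilibrium, whatever the random choices were.

A very small set can meet exponentially many simplices, so Lemma 2.4 does not by itself bound the number of pivots. The random shift removes this difficulty. Averaging over positions of a triangulation is also the viewpoint of (16).

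**Lemma 3.2.** Fix $a_{t+1},\dots,a_n$. Let $X\subset V_t$ have diameter at most $h/K$ and not depend on $a_1,\dots,a_t$. Then the expected number of $t$-simplices of $V_t$ that meet $X$ is at most $2$.

*Proof.* Fix $c\in X$ and put $\rho=h/K$. If a simplex $T$ meets $X$, then $c\in T+[-\rho,\rho]^t$. Up to a translation and a permutation of coordinates, $T=\{h\ge y_1\ge\dots\ge y_t\ge0\}$. Its enlargement then lies in

$$\{y:\ y_1\le h+\rho,\quad y_j\ge y_{j+1}-2\rho\ \ (j<t),\quad y_t\ge-\rho\}.$$

This is a simplex of volume $(h+2t\rho)^t/t!$. There are $t!$ classes of lattice translates, and the lattice is uniformly shifted. So the expected number is at most $(1+2t/K)^t\le2$. ∎

**Theorem 3.3.** Let $z\in\mathcal E(m,r,\Lambda)$. The 2-ray algorithm always returns an $\varepsilon$-equilibrium. The expected number of segments in all of $\bar B$ is at most

a) $\Lambda^{O(m)}\varepsilon^{-m/2}$ with ordinary labels, if $r\ge2$;

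b) $\Lambda^{O(m)}\varepsilon^{-m}$ with averaged labels, if $r\ge1$.

The same bounds hold for the expected numbers of pivots, evaluations of $z$, and arithmetic operations.

*Proof.* Fix $t$ and $a_{t+1},\dots,a_n$. The set $Y_t(\eta)$ contains $\bar B(\pm t)$. It depends neither on $a_1,\dots,a_t$ nor on the samples $u^k$.

a) We have $h/K\ge2K^5h^2=2K^3\eta$. By Lemma 2.4, $Y_t(\eta)$ splits into at most $(1+K^7/h)^m$ sets of diameter at most $h/K$. Apply Lemma 3.2 and sum over $t$. The expected number of segments is at most $2n(1+K^7/h)^m$.

b) By Lemma 2.4, $Y_t(\eta)$ splits into at most $(1+K/\sigma)^m$ sets of diameter at most $R=2K^5\sigma=2K^{12}h$. Fix one such set $X$. It suffices to show that, in expectation, at most $K^{O(m)}$ segments of $\bar B(\pm t)$ meet $X$.

Let $g(p)$ be the mean of $f(p+u)$ over $u\in[-\sigma,\sigma]^n$. The uniform densities on two such cubes, centred at $p$ and $q$, are at $L^1$-distance at most $|p-q|_1/\sigma$. Since the derivative of $f$ has norm at most $K$ almost everywhere, the derivative of $g$ is $(K\sqrt n/\sigma)$-Lipschitz. So $g$ differs from its own piecewise linear interpolant by at most $Kn^{3/2}h^2/(2\sigma)\le K^{-5}h$.

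Put $\eta'=K^{-4}h$, and call a vertex $y$ *bad* if $|l(y)-g(y)|_\infty>\eta'/2$. Each $f_j(y+u)$ lies in an interval of length $2K\sqrt n\,\sigma$. By Hoeffding's inequality, given $a$, a vertex is bad with probability at most

$$2n\exp\big(-JK^{-24}/(8n)\big)\le2n\exp(-K^2).$$

At most $n!\,(2K^{12}+2)^n\le K^{14n}$ of the $t$-simplices meet $X$. The expected number of them that have a bad vertex is therefore at most $1$.

On the other simplices, $|\bar f-g|_\infty\le\eta'$. If a segment in one of them meets $X$, then it meets

$$X'=\{p\in X:|g_j(p)|\le\eta'\text{ for }j<t\}.$$

This set also does not depend on $a_1,\dots,a_t$. Fix $c\in X$ and let $p,q\in X'$. Since $R+\sqrt n\,\sigma\le K^{-4}$, Lemma 2.5 applies to $p+u$, $q+u$ and $c$. Averaging over $u$ gives the same inequality with $g$ in place of $f$ on its left side. That left side is at most $(2\sqrt n\,\eta'+K|d_t|)|d|$. Hence

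$$|d|\le K^2\Big(\eta'+|d_t|+\sum_i|d^Tf^i(c)|\Big).$$

The $m+1$ linear functions $p_t$ and $p^Tf^i(c)$ each vary by at most $KR$ on $X$. Cut their ranges into intervals of length $\eta'$. This splits $X'$ into at most $(1+2K^{17})^{m+1}$ sets of diameter at most $(m+2)K^{-2}h\le h/K$. Lemma 3.2 now gives the required bound.

The last assertion follows because a label costs at most $K^{27}$ evaluations. ∎

## 4. The number of evaluations

The exponent in Theorem 3.3 can be lowered for two reasons. Near-equilibria need only $m-1$ coordinates, by Lemma 2.4. One more dimension is saved by evaluating only on cuts and keeping the side with odd degree, which is the divide-and-conquer principle used by Chen and Deng (4). Our cuts are confined to a thin region that the 2-ray algorithm finds first.

**Theorem 4.1.** There is a randomized algorithm that returns an $\varepsilon$-equilibrium for every $z\in\mathcal E(m,r,\Lambda)$, using an expected number of at most

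$$M\big(\varepsilon^{-(m-2)/r}+\log^2(2/\varepsilon)\big)$$

evaluations of $z$. Here $M=\Lambda^{O(m)}$ if $r\ge2$, and $M=\Lambda^{O(m+n)}$ if $r=1$.

*Proof.* Below, $M$ denotes any quantity of the stated size.

*Step 1: a region of odd degree.* Use the labels $l(y)=f(y)$, with $h=K^{-7}$ if $r\ge2$ and $h=K^{-14}$ if $r=1$. Then $|\bar f-f|_\infty\le\rho:=K^{-12}$ on $P$, so Lemma 3.1 applies. Let

$$W_0=\{p\in P:|\bar f(p)|_\infty<2\rho\}.$$

The closure of $W_0$ lies in $Z(3\rho)$. By Lemma 2.3 it avoids the boundary of $P$, so $W_0$ is open. The intersection of $W_0$ with a simplex is convex. A component of $W_0$ can therefore be explored by crossing the facets that meet it, and this needs labels only for simplices that meet $W_0$.

Follow the path from $a$ to a zero of $\bar f$. Then apply the following two operations until they yield no new zero:

- For a zero already found, explore its component of $W_0$ and record all zeros of $\bar f$ in it.
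- From a zero already found, follow its path in $\bar B$ to the other end, unless this path has been followed before.

By Lemma 3.1, the zeros found consist of the first one together with pairs. Their number is thus odd, and some explored component $W$ contains an odd number of them. By (N) each has index $\pm1$. On $\partial W$ we have $|\bar f|_\infty=2\rho>|f-\bar f|_\infty$. So the Brouwer degree $\deg(f,W,0)$ is odd.

If $r\ge2$, Theorem 3.3 a) bounds the expected cost of all the paths by $M$. Lemma 2.4 with $s=h/K\ge6K^3\rho$, together with Lemma 3.2, gives the same bound for the explorations. If $r=1$, only $K^{O(n)}$ simplices meet $P$ at all.

*Step 2: clearing a cut.* Put $s_j=2^{-j}K^{-6}$. Let $j^*\ge0$ be the first index with $5Ks_{j^*}^r\le\varepsilon/K^2$, and put $\delta=Ks_{j^*}^r$. A *probe* at $q\in P$ produces a polynomial map $T_q$ such that

$$|f(p)-T_q(p)|_\infty\le K|p-q|^r+\delta\qquad\text{for all }p\in Q.\tag{4.1}$$

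To obtain $T_q$, interpolate $f$ by a polynomial of degree at most $r-1$ at the points $q+\beta\nu$, where $\nu\in\mathbb Z_+^n$ and $|\nu|_1\le r-1$. The Taylor remainder at these points is $O(\beta^r)$, and the Lagrange polynomials are $O(\beta^{1-r})$ on $Q$, with constants depending only on $n,r,K$. So for small $\beta$ the interpolant is within $\delta$ of the Taylor polynomial on $Q$, which gives (4.1). A probe costs at most $(n+1)^{r-1}$ evaluations.

To *clear* a set $\Gamma\subset\overline W$, put $\Gamma_0=\Gamma$. For $j=0,\dots,j^*$, choose a maximal subset $N_j$ of $\Gamma_j$ whose points are more than $s_j$ apart. Probe at every point of $N_j$, and put

$$\Gamma_{j+1}=\{p\in\Gamma_j:\ |T_q(p)|_\infty\le3Ks_j^r\ \text{ for all }q\in N_j\text{ with }|p-q|\le s_j\}.$$

Every point of $\Gamma_j$ is within $s_j$ of $N_j$. Hence $\Gamma_j\subset Z(\eta_j)$, where $\eta_0=3\rho$ and $\eta_{j+1}=5Ks_j^r$.

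If $\Gamma_{j^*+1}$ is nonempty, any of its points gives an $\varepsilon$-equilibrium by (2.4), and we stop. Otherwise, no function satisfying the inequalities (4.1) for the probes made can vanish on $\Gamma$.

*Step 3: cutting.* We maintain an open box $U$ such that $\deg(f,W\cap U,0)$ is odd and $\overline W\cap\partial U$ is contained in sets already cleared. Initially $U$ is the interior of $Q$.

Cut a longest side of $U$, of length $\ell$ say, by a perpendicular hyperplane $H$ placed uniformly in its middle third. Clear $\overline W\cap\overline U\cap H$. If the algorithm has not stopped, one of the two parts has odd degree, and it replaces $U$.

This part can be identified without further evaluations. Define $\hat f_k(p)$ as the least of the known upper bounds for $f_k(p)$. These are $\bar f_k(p)+\rho$ and the bounds from (4.1). Then $\hat f$ is a known continuous semialgebraic function with $\hat f\ge f$, so it obeys all the known upper and lower bounds. So does every convex combination of $f$ and $\hat f$. No such combination vanishes on $\partial W$ or on a cleared set. Thus $f$ and $\hat f$ have the same degree on each part.

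We stop when $\operatorname{diam}U\le\varepsilon/K^3$. The set $W\cap U$ contains a zero of $f$, so by (2.4) each of its points then gives an $\varepsilon$-equilibrium. After $i$ cuts the longest side is at most $\ell_i=K(2/3)^{\lfloor i/n\rfloor}$. Hence there are $O(n\log(K/\varepsilon))$ cuts.

*Step 4: the number of probes.* Condition on everything before a given cut. We claim that $\overline U\cap Z(\eta_j)$ splits into at most $M\max\{1,\ell/s_j\}^{m-1}$ sets of diameter at most $s_j$.

If $r\ge2$, then $2K^3\eta_j\le s_j$, and the claim follows from Lemma 2.4. If $r=1$, then $2K^3\eta_j\le K^5s_j$. In that case apply the lemma with $s=K^5s_j$, and divide each resulting set into $K^{O(n)}$ pieces.

These sets are chosen before $H$. Each meets $H$ with probability at most $\min\{1,3s_j/\ell\}$, and each contains at most one point of $N_j$. So the expected size of $N_j$ is at most $M\max\{1,\ell/s_j\}^{m-2}$. The expected total number of probes is therefore at most

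$$M\sum_i\sum_{j\le j^*}\max\{1,\ell_i/s_j\}^{m-2}.$$

We have $j^*=O(\log(2/\varepsilon))$ and $s_{j^*}\ge K^{-O(1)}\varepsilon^{1/r}$. The terms equal to $1$ contribute at most $M\log^2(2/\varepsilon)$. Other terms occur only for $m\ge3$. Their sum is bounded by the product of two geometric series, and they contribute at most $M\varepsilon^{-(m-2)/r}$. ∎

For the lower bound we use a theorem of Chen and Teng (5, Theorem 2.2). Let $k\ge2$, and let $\phi$ assign to each point of $\{1,\dots,N\}^k$ either $0$ or a signed unit coordinate vector. Call $\phi$ a *discrete Brouwer function* if $j+\phi(j)$ always lies in the grid, and $|\phi(j)-\phi(j')|_\infty\le1$ whenever $|j-j'|_\infty\le1$. For fixed $k$ and large $N$, every randomized algorithm that finds a zero of such functions makes an expected number of $\Omega(N^{k-1})$ queries on one of them.

**Theorem 4.2.** Fix $r\ge1$, $3\le m\le n+1$, $v$ and $\tau$. There are $\Lambda$ and $c_0>0$ such that the following holds for all small $\varepsilon$. Every randomized algorithm that finds an $\varepsilon$-equilibrium for all $z\in\mathcal E(m,r,\Lambda)$ makes an expected number of at least $c_0\varepsilon^{-(m-2)/r}$ evaluations on one of them. This remains true for functions that are smooth on all of $S^n$, satisfy (B1), and come from $m$ consumers with strongly concave utilities.

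*Proof.* Let $k=m-1$, and let $\phi$ be a discrete Brouwer function. For $j\in\mathbb Z^k$ outside the grid, let $\phi_i(j)$ be $1$ if $j_i<1$, be $-1$ if $j_i>N$, and be $0$ otherwise. For points at $\ell_\infty$-distance at most $1$, no component of $\phi$ takes opposite signs. If one of the points lies in the grid and the other outside, this follows from the condition that $j+\phi(j)$ stays in the grid.

Take a smooth $\psi\ge0$ supported in $(-1,1)^k$ with $\sum_j\psi(y-j)=1$, and put

$$G(y)=\sum_j\psi(y-j)\phi(j).$$

At most $2^k$ points $j$ contribute at any $y$, and their contributions do not cancel. So $|G(y)|_1\ge1$ unless one of them is a zero of $\phi$.

On the affine hull of $S^n$ take orthonormal coordinates $(\xi,\xi')\in\mathbb R^k\times\mathbb R^{n-k}$, centred at the barycentre $\bar x$. Let $\rho=1/(24(n+1)\sqrt k)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[-2\rho,2\rho]^k$ and to $1$ outside $[-3\rho,3\rho]^k$. Define a tangent field $F$ and an excess demand function $z$ by

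$$y=\tfrac{N+1}2\,e+\tfrac N{2\rho}\,\xi,\qquad F=\big(N^{-r}G(y)-\chi(\xi)\xi,\ -\xi'\big),\qquad z=F-(x^TF)e.$$

The derivatives of $z$ up to order $r$ are bounded independently of $N$. The point $x+F(x)$ always lies in the $k$-dimensional subspace $\xi'=0$. By Lemma 2.2, $z$ has $m$ consumers with strongly concave utilities, with a constant independent of $N$.

For large $N$ we have $|F(x)-(\bar x-x)|\le1/(6(n+1))$. Since $\tau\le1/(2(n+1))$, the inequality $x_j\le\tau$ implies

$$z_j(x)\ge|x|^2-x_j-\frac1{3(n+1)}\ge\frac1{6(n+1)}.$$

So (B1) holds, and all these functions lie in one class $\mathcal E(m,r,\Lambda)$.

Where $\chi(\xi)\ne0$, every contributing $j$ lies outside the grid, and hence $\xi^TG(y)\le0$. It follows that $|z|\ge|F|\ge N^{-r}|G(y)|$ everywhere. Take $N=\lfloor(2\sqrt k\,\varepsilon)^{-1/r}\rfloor$. At an $\varepsilon$-equilibrium we then have $|G(y)|_1<1$, so one of the contributing points is a zero of $\phi$.

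An evaluation of $z$ can be simulated by at most $2^k$ queries to $\phi$. The theorem of Chen and Teng therefore gives $\Omega(N^{k-1})=\Omega(\varepsilon^{-(m-2)/r})$ evaluations. ∎

## 5. Concluding remarks

By Lemma 2.2, more than $n+1$ consumers can always be replaced by $n+1$. Consequently, for $n\ge2$, $m\ge3$ and fixed sufficiently large $\Lambda$, the optimal expected number of evaluations on $\mathcal E(m,r,\Lambda)$ is

$$\Theta\big(\varepsilon^{-(\min\{m,\,n+1\}-2)/r}\big).$$

The number of consumers and the number of goods enter this exponent in the same way.

Strict substitution is not needed for a polynomial bound. Suppose that $z$ satisfies Definition 2.1 except for the condition $\sum_i\alpha_i\ge1/\Lambda$. Add the consumer $z^0(x)=\varepsilon(|x|^2e-x)/(2\Lambda^2)$, who satisfies (2.1) with $\lambda_0=1$ and $\alpha_0=\varepsilon/(4\Lambda^2)$. Since $|z^0|\le\varepsilon/(2\Lambda)$, the sum $z+z^0$ lies in $\mathcal E(m+1,1,4\Lambda^2/\varepsilon)$, and its $\varepsilon/2$-equilibria are $\varepsilon$-equilibria of $z$. Theorem 3.3 then gives an expected number of $(\Lambda/\varepsilon)^{O(m)}$ pivots.

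Two questions are left open. Theorem 4.1 does not bound the arithmetic between evaluations, so our best bounds on running time are those of Theorem 3.3. Also, for $r=1$ we obtain the exponent $m$ with a factor $\Lambda^{O(m)}$, and the optimal exponent $m-2$ with a factor exponential in $n$. We do not know whether the smaller factor and the smaller exponent can be attained together.
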